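# Why Is Mean Win Rate Hard to Rig? Sharp Robustness Bounds from the Leader's Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Gordienko et al. (2026) count the datasets a model must be trained on to top a leaderboard. On two suites they find that mean win rate requires the most. We show that this finding is governed by one number, the mean win rate $1-\delta$ of the current leader. Up to explicit terms for size and ties, the average model on any benchmark needs a fraction of the datasets between
$$1-\sqrt{2\delta}\qquad\text{and}\qquad \sqrt{1-2\delta}-\delta\ln\Bigl(1+\tfrac{\sqrt{1-2\delta}}{\delta}\Bigr).$$
Every value in this interval occurs, and the interval is never wider than 12 percentage points. We also determine, in closed form, the exact range of every point of the distribution of robustness across models. As a consequence, mean win rate is easier to rig than median or pairwise majority for at most a fraction $8\delta$ of the models, and the constant 8 is optimal. No assumption is made on how the scores are generated.

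## 1 Introduction

A leaderboard is informative only if its top position is difficult to buy. Gordienko et al. (2026) quantify this difficulty by *instance-level robustness*, the least number of benchmark datasets on which a given model must be trained to reach first place. They compute it for every model and plot its empirical distribution function, which we call the *robustness curve*. On BIG-Bench Hard (BBH), the median model needs 92% of the tasks under mean win rate and about half of them under arithmetic mean, median and pairwise majority. Mean win rate is also the most robust rule on MMLU.

Their theorems treat one target at a time, and they note that their comparisons give no general ordering of the rules. The gap could therefore be a feature of two particular score matrices. However, the targets on a leaderboard are linked: on each dataset they share one set of ranks. **We ask how much of the robustness curve of mean win rate is already fixed by the score at the top of the leaderboard.**

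The area under the curve turns out to be nearly fixed, and we find exactly how far each of its points can move. Two opposing facts are responsible. Few models can win cheaply, because good ranks are scarce. Some models must win cheaply, because the good ranks have to go to someone.

**Contributions.** Our results fall into three groups.

1. We prove an inequality that limits how cheaply the members of any group of models can each reach the top. For large benchmarks, it is the only such limit (Theorems 4.1 and 4.2).
2. Given the leader's mean win rate, we determine the exact range of every point of the robustness curve and of the average robustness (Theorems 4.3 and 4.4).
3. We give sharp bounds on the share of models for which mean win rate is less robust than each of the other three rules (Theorem 4.5), and we apply our results to the published figures for MMLU and BBH.

## 2 Related Work

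**Leaderboard manipulation.** We work in the model of Gordienko et al. (2026). Other recent papers study perturbed or forged comparison records (Oyarhoseini et al., 2026; Khosravi and Huo, 2026) and strategic submission of models (Hays et al., 2026; Fleisig et al., 2026). We know of no earlier bounds on the distribution of robustness across targets.

**Bribery and the Borda count.** Without ties, mean win rate is the Borda count, and training on a dataset is a form of shift bribery (Elkind et al., 2009). Faliszewski et al. (2021) give an approximation scheme for the cost of one target. Bribery costs have also served to measure the success of losing candidates (Faliszewski et al., 2017) and the stability of winners (Shiryaev et al., 2013).

The closest extremal results concern quotas. With $n$ candidates, a coalition needs a share $(n-1)/n$ of the voters to be sure of electing its favourite under Borda (Baharad and Nitzan, 2002). Kondratev and Nesterov (2020) find the tight quota for a set of favourites. These quotas describe the worst profile, and the first tends to 1 as $n$ grows. Our bounds are two-sided, apply to every profile and remain informative for large $n$.

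**Splitting a distribution.** Dividing ranks among models resembles dividing a prior into posteriors. The attainable distributions of posterior quantiles are known (Yang and Zentefis, 2024; Kolotilin and Wolitzky, 2024), and the latter paper describes the analogous problem for statistics between the median and the mean as open. Robustness depends on a lower-tail mean, so those results do not apply. Persuasion with risk measures is studied by Anunrojwong et al. (2022) and Chen (2026).

We borrow three techniques: pooling states in pairs and certifying optimality by a dual function (Kolotilin et al., 2025), the threshold representation of tail means (Rockafellar and Uryasev, 2000), and the greedy argument for polymatroids and scheduling polyhedra (Edmonds, 1970; Queyranne, 1993).

## 3 Formalizing the Robustness Curve

### 3.1 Benchmark-Specific Training

A *benchmark* consists of a set $\mathcal A$ of $n\ge2$ models, a set $\mathcal D$ of $m$ datasets and scores $\phi(A,D)\in[0,1]$. Training a target on $S\subseteq\mathcal D$ raises its scores on $S$ to 1 and changes nothing else, as in the experiments of Gordienko et al. (2026). We call the datasets outside $S$ *clean*.

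The *loss* of $A$ on $D$ is
$$\ell_D(A):=\tfrac1n\,\bigl|\{A':\phi(A',D)>\phi(A,D)\}\bigr|,$$
and its mean win rate is $w(A):=1-\frac1m\sum_D\ell_D(A)$.

Let $k_{\rm win}(A)$ be the least $|S|$ such that $A$, trained on $S$, has the highest mean win rate, possibly shared. Define $k_{\rm mean}(A)$ and $k_{\rm median}(A)$ in the same way for the arithmetic mean and the upper median of the scores. Let $k_{\rm maj}(A)$ be the least $|S|$ after which $A$ scores at least as high as each rival on at least $\lceil m/2\rceil$ datasets.

**Definition 3.1.** The **robustness curve** and the **average robustness** of mean win rate are
$$F(x):=\frac{|\{A:k_{\rm win}(A)\le xm\}|}{n},\qquad \bar k:=\frac1{nm}\sum_Ak_{\rm win}(A).$$

### 3.2 The Leader's Loss

The *leader's loss* is $\delta:=1-\max_Aw(A)$, and it lies in $[0,1/2)$. To account for ties, put
$$\theta:=\max_A\frac{|\{(A',D):A'\ne A,\ \phi(A',D)=\phi(A,D)\}|}{nm},\qquad \delta^+:=\delta+\frac\theta2+\frac1n .$$
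A benchmark is *tie-free* if $\theta=0$.

The leader's loss acts as a budget that the target may spend on its clean datasets. All proofs are in Appendix A.1.

**Lemma 3.2.** *If $\sum_{D\notin S}\ell_D(A)\le m\delta$, then training on $S$ makes $A$ top-ranked. If training on $S$ makes $A$ top-ranked, then $\sum_{D\notin S}\ell_D(A)\le m\delta+|S|/n$.*

Our inequalities hold for every finite benchmark, and we prove that they are sharp in the limit. For $\delta\in(0,1/2)$, a **$\delta$-sequence** is a sequence of tie-free benchmarks along which $m,n\to\infty$ and the leader's loss tends to $\delta$.

## 4 Robustness Given the Leader's Score

### 4.1 Groups of Targets

A target that wins cheaply holds good ranks on many clean datasets. Different targets compete for these ranks, even though each manipulates alone.

**Theorem 4.1.** *For every benchmark and every nonempty $P\subseteq\mathcal A$,*
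$$\frac1{|P|}\sum_{A\in P}\frac{k_{\rm win}(A)}m\ \ge\ 1-\sqrt{\frac{2\delta^+n}{|P|}}.$$

On large benchmarks, nothing else prevents cheap manipulation.

**Theorem 4.2.** *Let $\delta\in(0,1/2)$, let $p_1,\dots,p_r>0$ sum to 1, and let $y_1,\dots,y_r\in[0,1]$. The following are equivalent.*

1. *Some $\delta$-sequence has disjoint groups of models $P_1,\dots,P_r$ with $|P_i|/n\to p_i$ and $\max_{A\in P_i}k_{\rm win}(A)\le(1-y_i+o(1))m$.*
2. *Every $J\subseteq\{1,\dots,r\}$ satisfies $\bigl(\sum_{i\in J}p_iy_i\bigr)^2\le2\delta\sum_{i\in J}p_i$.*

### 4.2 The Robustness Curve

Theorem 4.1 bounds the curve from above. For the bound from below, let $0<x<1$ and put
$$q_1:=(2-x)\Bigl(1-\frac\delta{1-x}\Bigr).$$
Let $q_2$ be the positive root of
$$\frac{x}{2-x}\,q^2+\frac{2\delta x}{1-x}\,q=1-2\delta,$$
and define $\underline F(\delta,x):=1-\max\{0,\min\{1,q_1,q_2\}\}$.

**Theorem 4.3.** *For every benchmark and every $x\in\{1/m,\dots,(m-1)/m\}$,*
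$$\underline F(\delta,x)\ \le\ F(x)\ \le\ \min\Bigl\{1,\frac{2\delta^+}{(1-x)^2}\Bigr\}.$$
*For every $\delta\in(0,1/2)$ and $x\in(0,1)$, each bound is the limit of $F(x)$ along some $\delta$-sequence, with $\delta$ in place of $\delta^+$.*

Omitting $q_2$ gives the simpler bound
$$F(x)\ \ge\ \min\Bigl\{1,\ \delta+\frac\delta{1-x}-(1-x)\Bigr\},\tag{1}$$
whose right side equals $\underline F(\delta,x)$ whenever it is at least $2\delta$.

The bound from below is the harder direction. One might expect a model to be most expensive when it has the same rank on every dataset, since it then has no good datasets to keep clean. This is not the extremal arrangement. The extremal benchmarks give each expensive model two ranks, one good and one bad, and pair the best ranks with the worst.

### 4.3 Average Robustness

Put $U(0):=1$ and, for $\delta>0$,
$$U(\delta):=\sqrt{1-2\delta}-\delta\ln\Bigl(1+\frac{\sqrt{1-2\delta}}\delta\Bigr).$$

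**Theorem 4.4.** *Every benchmark satisfies*
$$1-\sqrt{2\delta^+}\ \le\ \bar k\ \le\ U(\delta)+\frac1m .$$
*For $\delta\in(0,1/2)$, every point of $[1-\sqrt{2\delta},\,U(\delta)]$ is the limit of $\bar k$ along some $\delta$-sequence. This interval has length at most $0.12$.*

On a large benchmark with few ties, the leader's score therefore determines the average robustness to within six percentage points in either direction. The lower end is reached when the other models are ranked at random. The upper end is reached when some models share first place and all the others keep a fixed rank across datasets.

### 4.4 Comparing Aggregation Rules

Let $\mu^*$ be the highest arithmetic mean score of any model.

**Theorem 4.5.** *On every benchmark:*

1. *The share of models with $k_{\rm win}<\max\{k_{\rm median},k_{\rm maj}\}$ is at most $8\delta^+$.*
2. *If $\mu^*<1$, the share of models with $k_{\rm win}<k_{\rm mean}$ is at most $2\delta^+/(1-\mu^*)^2$.*

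*Both bounds are sharp, even when a Condorcet winner exists. For $\delta\in(0,1/2)$, the share with $k_{\rm win}<\min\{k_{\rm median},k_{\rm maj}\}$ tends to $\min\{1,8\delta\}$ along some $\delta$-sequence. For $\mu\in(0,1-\delta)$, there is a $\delta$-sequence with $\mu^*\to\mu$ along which the share with $k_{\rm win}<k_{\rm mean}$ tends to $\min\{1,2\delta/(1-\mu)^2\}$.*

This yields a threshold. Up to the terms in $\delta^+$, a leader with mean win rate above $15/16$ guarantees that mean win rate is at least as robust as both median and pairwise majority for most models. For any value below $15/16$, it can be strictly less robust than both for most models.

## 5 Implications for MMLU and BBH

Table 1 evaluates Theorems 4.3 and 4.4. For $\delta\le1/4$, the limiting range of the median robustness runs from $1-2\sqrt\delta$ to $1-y$, where $y>0$ solves $y^2+(\frac12-\delta)y=\delta$.

**Table 1.** Exact limiting ranges of robustness under mean win rate, in percent of the datasets.

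| Leader's mean win rate | Average robustness | Median robustness |
|---|---|---|
| 0.99 | 85.9 to 94.4 | 80.0 to 98.0 |
| 0.98 | 80.0 to 90.2 | 71.7 to 96.1 |
| 0.95 | 68.4 to 79.9 | 55.3 to 90.8 |
| 0.90 | 55.3 to 66.5 | 36.8 to 82.6 |
| 0.80 | 36.8 to 45.8 | 10.6 to 67.8 |

Inequality (1) needs no correction for size or ties, so it applies directly to the medians reported by Gordienko et al. (2026).

**BBH.** The median robustness over 4507 models is 22 of 24 tasks, so $F(21/24)<1/2$. By (1), $9\delta-1/8<1/2$. The leader's mean win rate must exceed $0.93$.

**MMLU.** The median over 22 models is 44.5 of 57 subjects, so $F(44/57)\le1/2$. By (1), $\delta<0.136$. The leader's mean win rate must exceed $0.86$.

The reported robustness could thus have arisen only with a dominant leader. These are deductions from the published summaries. We have not recomputed the score matrices.

## 6 Discussion

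The average robustness of mean win rate is high exactly when one model beats most of the field most of the time. As $\delta$ approaches $1/2$, it falls to zero. A robustness curve is therefore best read against the range that the leader's score permits. Only its position within that range carries further information about the suite.

Dominance also depends on who enters. Appending $j$ models that rank below all existing ones on every dataset multiplies $\delta$ by $n/(n+j)$. If they are not tied, Theorem 4.4 shows that the average robustness tends to 1 as $j$ grows. Yet the robustness of every original model stays the same.

Our results have three limitations. First, sharpness is asymptotic, and $\delta^+$ can be much larger than $\delta$ when models are few or ties are frequent. Second, the upper bounds on robustness and Theorem 4.5 use the assumption that training raises a score to 1, whereas Theorem 4.1 also holds for partial gains. Third, we determine the range of each point of the curve separately. Theorem 4.2 describes all points jointly from one side, and a joint description from both sides remains open.

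## A Appendix

### A.1 Proofs

**Proof of Lemma 3.2.** After training, the total loss of $A$ is $\sum_{D\notin S}\ell_D(A)$. Every rival starts with total loss at least $m\delta$, and training $A$ cannot reduce it. This proves the first claim.

The second claim is immediate if $A$ was already a leader. Otherwise, a leader's loss rises by at most $1/n$ on each dataset in $S$, so its total ends at most at $m\delta+|S|/n$. ∎

**Proof of Theorem 4.1.** For each $A\in P$, fix an optimal training set and let $C_A$ be its complement. Let $P_D:=\{A\in P:D\in C_A\}$.

An ordered pair in $P_D\times P_D$ is a strict comparison on $D$ in one of two directions, a tie between distinct models, or a repeated model. There are at most $n\sum_{A\in P_D}\ell_D(A)$ pairs in each strict direction. Summing over $D$ and using Lemma 3.2 gives
$$\sum_D|P_D|^2\le\sum_{A\in P}\bigl(2nm\delta+2k_{\rm win}(A)+nm\theta+m-k_{\rm win}(A)\bigr)\le2|P|nm\delta^+ .$$

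Let $\bar y$ be the average of $|C_A|/m$ over $P$. Then $\sum_D|P_D|=|P|\bar ym$, so the left side is at least $|P|^2\bar y^2m$ by Cauchy–Schwarz. Hence $\bar y^2\le2\delta^+n/|P|$. ∎

All sharpness claims use one construction. For $\delta\in(0,1/2)$, a **$\delta$-plan** consists of a random *type* $a$ and probability measures $\rho_a$ on $[0,1]$, measurable in $a$, such that:

- every $\rho_a$ has mean at least $\delta$;
- the mixture $\mathbb E\rho_a$ is the uniform distribution.

Let $\Lambda_a(y)$ be the integral of the quantile function of $\rho_a$ over $[0,y]$. Equivalently, it is the least value of $\int u\,d\nu(u)$ over measures $\nu\le\rho_a$ of mass $y$. The function $\Lambda_a$ is convex, nondecreasing and 1-Lipschitz, with $\Lambda_a(0)=0$ and $\Lambda_a(1)\ge\delta$. So $\Lambda_a(y)=\delta$ has a solution $y(a)>0$. Since $\Lambda_a(y)/y$ is nondecreasing,
$$|\Lambda_a(y)-\delta|\ge\delta\,|y-y(a)|\qquad(0\le y\le1).\tag{2}$$
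In particular, the solution is unique.

**Lemma A.1.** *Fix a $\delta$-plan, a number $\sigma\in(0,1)$ and finitely many bounded measurable functions of the type. There is a $\delta$-sequence in which one model is a Condorcet winner, every other model has a type, and the following hold.*

1. *The averages of the given functions over the typed models converge to their expectations.*
2. *Uniformly over typed models, $k_{\rm win}/m=1-y(a)+o(1)$.*
3. *All but $o(n)$ models have $k_{\rm median}=k_{\rm maj}=\lceil m/2\rceil$.*
4. *$\mu^*\to\sigma(1-\delta)$, and $k_{\rm mean}/m\to\sigma(1-\delta)$ uniformly over typed models.*

*Proof.* Draw independent types $a_1,a_2,\dots$. Given these, draw independent $X_{iD}\sim\rho_{a_i}$ for $i,D\ge1$. For fixed $D$, the $X_{iD}$ are independent and uniform, and so almost surely distinct.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $N$ independent samples is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2N\varepsilon^2}$. Apply it with $\varepsilon=N^{-1/3}$ to every row and column of the array $(X_{iD})_{i,D\le N}$. By Borel–Cantelli, almost surely all $2N$ estimates hold for all large $N$. Fix such an outcome in which the strong law of large numbers also holds for the given functions.

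Take $m=N$ datasets and $N$ blocks of $N$ models, where block $i$ has type $a_i$. On dataset $D$, rank the blocks by increasing $X_{iD}$, best first, and use a fixed order within each block. Add a model $A^*$ that is last on $\lfloor\delta N\rfloor$ datasets and first on the others. It is a Condorcet winner because $\delta<1/2$. Part 1 holds by the choice of outcome.

By the column estimates, $\ell_D(A)=X_{iD}+o(1)$ uniformly for $A$ in block $i$. The $L^1$ distance between two quantile functions equals that between the corresponding distribution functions. The row estimates therefore show that the $j$ smallest losses of $A$ sum to $m\bigl(\Lambda_{a_i}(j/m)+o(1)\bigr)$, uniformly in $A$ and $j$.

In particular, every typed model has mean loss at least $\delta-o(1)$. The mean loss of $A^*$ tends to $\delta$, and hence so does the leader's loss. Part 2 follows from Lemma 3.2 and (2).

Realize these rankings with scores in $(0,1/N)$ for the typed models. Give $A^*$ score $\sigma$ where it is first and score 0 where it is last. The median of $A^*$ is $\sigma$, so every typed model has $k_{\rm median}=\lceil m/2\rceil$. Every model except the first of its block loses to that first model on all datasets, so it has $k_{\rm maj}=\lceil m/2\rceil$. This proves part 3.

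Finally, the mean score of $A^*$ tends to $\sigma(1-\delta)$. A typed model starts with total score at most 1 and gains between $1-1/N$ and 1 per trained dataset. This proves part 4. ∎

**Proof of Theorem 4.2.** Statement 1 implies statement 2 by Theorem 4.1, applied to $\bigcup_{i\in J}P_i$.

Assume statement 2. By Lemma A.1, it suffices to find a $\delta$-plan with types $i$ of probability $p_i$ and $\Lambda_i(y_i)\le\delta$.

Given an ordering of the types, assign them consecutive intervals of lengths $p_iy_i$, starting at 0. Let $e_i$ be the integral of $u$ over the interval of type $i$. Every initial segment $J$ of the ordering satisfies
$$\sum_{i\in J}e_i=\frac12\Bigl(\sum_{i\in J}p_iy_i\Bigr)^2\le\delta\sum_{i\in J}p_i .$$
For any weights $\lambda_i\ge0$, order the types by decreasing weight. Summation by parts then gives $\sum_i\lambda_ie_i\le\delta\sum_i\lambda_ip_i$. By the separating hyperplane theorem, some convex combination of these assignments has $e_i\le\delta p_i$ for all $i$.

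Distribute the unused part of Lebesgue measure on $[0,1]$ so that type $i$ has total mass $p_i$, and normalize. We obtain probability measures $\rho_i$ such that $\sum_ip_i\rho_i$ is uniform and $\Lambda_i(y_i)\le\delta$.

It remains to make all means at least $\delta$. The tuples $(\rho_i)$ with the two properties just stated form a weakly compact set. Choose one that minimizes
$$\sum_ip_i\bigl(\delta-\operatorname{mean}\rho_i\bigr)^+ .$$
Suppose that some $\rho_i$ has mean below $\delta$. The means average to $1/2$, so some $\rho_j$ has mean above $\delta$. Exchange a small mass of $p_i\rho_i$ lying below $\delta$ for an equal mass of $p_j\rho_j$ lying above $\delta$.

The measure $\rho_j$ decreases stochastically, so $\Lambda_j$ does not increase, and its mean stays above $\delta$. The mean of $\rho_i$ rises but stays below $\delta$, so $\Lambda_i(y_i)\le\delta$ still holds. This contradicts minimality. ∎

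For the upper bounds on robustness, we replace ranks by continuous variables. Break ties arbitrarily to obtain ranks $r_D(A)\in\{1,\dots,n\}$, with 1 the best. Put
$$X_A:=\frac{r_D(A)-V}{n},$$
where $D$ is a uniformly random dataset and $V$ is independent and uniform on $[0,1]$. Then $X_A\ge\ell_D(A)$, so $\mathbb EX_A\ge\delta$. The equal-weight mixture of the laws of all the $X_A$ is uniform on $[0,1]$.

**Lemma A.2.** *Let $x\in\{0,1/m,\dots,(m-1)/m\}$ and $y=1-x$. If $k_{\rm win}(A)>xm$, there is $t>0$ with $\mathbb E(t-X_A)^+<yt-\delta$.*

*Proof.* Let $C$ consist of $ym$ datasets on which $A$ has its smallest losses, and let $t$ be the largest loss on $C$. By Lemma 3.2, $\sum_{D\in C}\ell_D(A)>m\delta$. Hence $t>0$ and
$$\mathbb E(t-X_A)^+\le\frac1m\sum_D\bigl(t-\ell_D(A)\bigr)^+=yt-\frac1m\sum_{D\in C}\ell_D(A)<yt-\delta.\qquad∎$$

The next lemma is the main step towards Theorem 4.3.

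**Lemma A.3.** *Let $0<y<1$ and $q>0$. Consider finitely many bounded random variables, each satisfying $\mathbb E(b-Z)^+\le yb$ for some $b>0$ that may depend on the variable. If a mixture of their laws has density at most $1/q$, then its mean is at least*
$$\frac{q(1-y)}{2(1+y)}.$$

*Proof.* Put $B:=q/(1+y)$ and $I:=[-yB,B]$. This interval has length $q$ and midpoint $c:=(1-y)B/2$, which is the claimed bound. Define
$$L_b(z):=\frac{b^{y-1}}y\bigl(z-(1-y)b\bigr),\qquad
h(z):=\begin{cases}z^y,&0\le z\le B,\\[2pt] -\frac1y(-z/y)^y,&-yB\le z\le0,\\[2pt] L_B(z),&z\notin I.\end{cases}$$
The function $h$ is continuous and increasing. Its integrals over $[0,B]$ and $[-yB,0]$ are $\pm B^{1+y}/(1+y)$, so $\int_Ih=0$.

We claim that for $0<b\le B$,
$$h(z)\ge\min\{b^y,L_b(z)\}=\frac{b^{y-1}}y\bigl(yb-(b-z)^+\bigr).\tag{3}$$
There are four cases.

- For $z=-ya$ with $0\le a\le B$, the inequality $h\ge L_b$ is the weighted AM–GM inequality $a^yb^{1-y}\le ya+(1-y)b$.
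- For $z<-yB$, we have $h=L_B\ge L_b$. Indeed, this holds at $-yB$, and $L_b$ is at least as steep as $L_B$.
- On $[0,b]$, the function $h$ is concave with $h(0)\ge L_b(0)$ and $h(b)=L_b(b)$, so $h\ge L_b$.
- For $z\ge b$, we have $h(z)\ge h(b)=b^y$.

This proves (3). The first three cases with $b=B$ also show that $h\ge L_B$ everywhere.

Each of the given variables satisfies $\mathbb Eh(Z)\ge0$. If its $b$ is at most $B$, this follows from (3). If $b>B$, then $b-\mathbb EZ\le yb$ gives $\mathbb EZ>(1-y)B$, and so $\mathbb Eh(Z)\ge L_B(\mathbb EZ)>0$.

Now let $Z$ have the law of the mixture. The function $h-L_B$ is nonnegative and vanishes outside $I$. Therefore
$$0\le\mathbb Eh(Z)\le L_B(\mathbb EZ)+\frac1q\int_I(h-L_B)=L_B(\mathbb EZ)-L_B(c).$$
Since $L_B$ is increasing, $\mathbb EZ\ge c$. ∎

**Proof of Theorem 4.3.** Write $y=1-x$ and $v=\delta/y$.

*Upper bound.* Apply Theorem 4.1 to $P=\{A:k_{\rm win}(A)\le xm\}$. This gives $F(x)\le2\delta^+/y^2$, for every real $x\in[0,1)$.

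*Lower bound.* Let $Q=\{A:k_{\rm win}(A)>xm\}$ and $q=|Q|/n$. We may assume $q>0$. Let $M$ be the average of $\mathbb EX_A$ over $Q$.

By Lemma A.2, each $Z=X_A-v$ with $A\in Q$ satisfies the hypothesis of Lemma A.3 with $b=t-v>0$. The equal-weight mixture over $Q$ has density at most $1/q$. Lemma A.3 therefore bounds $M$ from below.

There are also two upper bounds on $M$. The density bound and $X_A\le1$ give $M\le1-q/2$. The models outside $Q$ have $\mathbb EX_A\ge\delta$, which gives $qM+(1-q)\delta\le1/2$. Together,
$$v+\frac{q(1-y)}{2(1+y)}\ \le\ M_q:=\min\Bigl\{1-\frac q2,\ \delta+\frac{1-2\delta}{2q}\Bigr\}.\tag{4}$$
The two inequalities in (4) rearrange to $q\le q_1$ and $q\le q_2$. Hence $F(x)=1-q\ge\underline F(\delta,x)$.

For $0<q\le1-2\delta$, the first term of $M_q$ is the minimum. This justifies the remark after (1).

*Sharpness of the upper bound.* Let $0<p<\min\{1,2\delta/y^2\}$, and choose $y'\in(y,1]$ with $py'^2\le2\delta$. Theorem 4.2, with shares $(p,1-p)$ and clean fractions $(y',0)$, gives a $\delta$-sequence with $\liminf F(x)\ge p$. Let $p$ increase to the bound and take a diagonal sequence.

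*Sharpness of the lower bound.* Since $\underline F$ is continuous, every $\delta$-sequence has $\liminf F(x)\ge\underline F(\delta,x)$. This settles the case $\underline F(\delta,x)=1$.

Otherwise take $0<q<1-\underline F(\delta,x)$, so that (4) is strict. Put
$$B=\frac q{1+y},\qquad v'=M_q-\frac{(1-y)B}2>v,\qquad I=[v'-yB,\ v'+B].$$
The interval $I$ has length $q$ and midpoint $M_q\in[1/2,\,1-q/2]$, so it lies in $[0,1]$.

With probability $q$, let the type $a$ be uniform on $[0,1]$. Let $\rho_a$ put mass $y/(1+y)$ at $v'-ayB$ and mass $1/(1+y)$ at $v'+aB$. These types together contribute Lebesgue measure on $I$, and each satisfies
$$\Lambda_a(y)=\frac y{1+y}(v'-ayB)+\frac{y^2}{1+y}(v'+aB)=yv'>\delta .$$
Their means thus exceed $\delta$. Since $\Lambda_a$ is 1-Lipschitz, they have $y(a)\le y-(yv'-\delta)$.

With probability $1-q$, use a single further type whose measure is uniform on $[0,1]\setminus I$. Its mean is $(1/2-qM_q)/(1-q)\ge\delta$.

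This is a $\delta$-plan, and Lemma A.1 gives $\limsup F(x)\le1-q$. Let $q$ increase to $1-\underline F(\delta,x)$ and take a diagonal sequence. ∎

**Proof of Theorem 4.4.** The lower bound is Theorem 4.1 with $P=\mathcal A$.

*Upper bound.* The case $\delta=0$ is trivial, so let $\delta>0$. Put $s=\sqrt{1-2\delta}$ and $\tau=\delta+s\le1$, and define
$$g(u):=\begin{cases}(u-\delta)/u,&\delta\le u\le\tau,\\ (u-\delta)/\tau,&\text{otherwise.}\end{cases}$$
This function is increasing, and $g(u)\ge(u-\delta)/\tau$ everywhere. Hence
$$\mathbb Eg(X_A)\ge\frac{\mathbb EX_A-\delta}{\tau}\ge0.\tag{5}$$

We show that $x:=(k_{\rm win}(A)-1)/m$ is at most $\mathbb Eg(X_A)$. For $k_{\rm win}(A)=0$, this follows from (5). Otherwise, Lemma A.2 gives $t$ with
$$0\le x<\frac{\mathbb E\min\{X_A,t\}-\delta}t .$$
In particular, $t>\delta$.

If $t\ge\tau$, the right side is at most $(\mathbb EX_A-\delta)/\tau$, and (5) applies. If $t<\tau$, it suffices to check that $(\min\{u,t\}-\delta)/t\le g(u)$ for all $u$. For $u<\delta$, this holds because $u-\delta$ is negative and $t<\tau$. For $u\ge\delta$, put $z=\min\{u,t\}$. Then $(z-\delta)/t\le g(z)\le g(u)$.

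Averaging over $A$ and using $s^2=1-2\delta$ gives
$$\bar k-\frac1m\le\int_0^1g=\frac{1/2-\delta}\tau-\frac{s^2}{2\tau}+\int_\delta^\tau\Bigl(1-\frac\delta u\Bigr)du=U(\delta).$$

*Sharpness.* The plan with a single uniform type has $\Lambda(y)=y^2/2$, so $1-y(a)=1-\sqrt{2\delta}$.

For the other end, with probability $s$ let $a$ be uniform on $[\delta,\tau]$ and let $\rho_a$ be the point mass at $a$. Then $y(a)=\delta/a$. With probability $1-s$, use the uniform distribution on $[0,1]\setminus[\delta,\tau]$. Its mean is
$$\frac{1-\tau^2+\delta^2}{2(1-s)}=\delta,$$
so this type has $y(a)=1$. This plan has $\mathbb E(1-y(a))=U(\delta)$.

A mixture of $\delta$-plans is a $\delta$-plan, so Lemma A.1 yields every value between the two ends.

*Length.* Let $W=U(\delta)-1+\sqrt{2\delta}$. The function $z-\delta\ln z$ increases on $[\delta,1]$, so $\tau-\delta\ln\tau\le1$. Hence
$$W\le W_0(\delta):=\sqrt{2\delta}-\delta+\delta\ln\delta .$$
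The function $W_0$ is concave on $(0,1/8]$ and convex on $[1/8,1/3]$. Its tangent at $0.08$ is $0.12-(\ln12.5-2.5)\delta$, which is below $0.12$ for $\delta>0$. Also $W_0(1/3)<0.117$. Thus $W\le0.12$ for $\delta\le1/3$.

For $\delta\ge1/3$, we have $s^2\le1/3$. Concavity of $1-\delta/u$ and the midpoint rule give $U(\delta)\le s^2/(1+s-s^2)$. Moreover, $1-\sqrt{2\delta}\ge s^2/2$. If $s^2\le1/5$, it follows that $W\le s^2/2\le0.1$. Otherwise $s-s^2\ge0.24$, and
$$W\le\frac13\Bigl(\frac1{1.24}-\frac12\Bigr)<0.11.\qquad∎$$

**Proof of Theorem 4.5.** A model with score 1 on $\lceil m/2\rceil$ datasets has upper median 1 and a weak majority against every rival. Thus $k_{\rm median},k_{\rm maj}\le\lceil m/2\rceil$. Every model counted in part 1 therefore has $k_{\rm win}<m/2$, and $F(1/2)\le8\delta^+$.

A model with score 1 on $\lceil m\mu^*\rceil$ datasets has mean at least $\mu^*$. Every model counted in part 2 therefore has $k_{\rm win}<m\mu^*$, and $F(\mu^*)\le2\delta^+/(1-\mu^*)^2$.

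For sharpness, take $x=1/2$ in part 1. In part 2, take $x=\mu$ and $\sigma=\mu/(1-\delta)$. Let $0<p<\min\{1,2\delta/(1-x)^2\}$, and choose $y'\in(1-x,1]$ with $py'^2\le2\delta$.

The proof of Theorem 4.2 supplies a $\delta$-plan in which a type of probability $p$ has $y(a)\ge y'$. In the benchmarks of Lemma A.1, the models of this type have $k_{\rm win}/m\le1-y'+o(1)$, where $1-y'<x$. By parts 3 and 4 of that lemma, all but $o(n)$ of them have robustness $(x+o(1))m$ under the rules being compared. These benchmarks have a Condorcet winner. Let $p$ increase to the bound and take a diagonal sequence. ∎
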